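# Lower Bounds on the Size of Approximate Convex Programs for Minimum Cost Multicast with Network Coding

Claude

*Autonomous unpublished manuscript*

***Abstract*— Convex programs for minimum-cost coded multicast keep one flow per receiver, and so have about $kE$ constraints for $k$ receivers and $E$ links. We ask how much can be saved by accepting nonlinear constraints and a loss of accuracy, as in the $L^n$-norm approximation used by Xi and Yeh. We allow any auxiliary variables, any linear equations, and any convex constraints on at most $d$ affine expressions each, provided that the feasible set is independent of the link costs. For all $2\le\alpha\le k\le E$, we construct a directed network on which every such program that is accurate to a factor $\alpha$ needs $kE\exp(-O(d\,(\ln\alpha)^{1/3}(\ln E)^{2/3}))$ constraints. Conversely, $6kE/\alpha$ linear constraints always suffice. For fixed $d$ and $E$ polynomial in $k$, a polynomial saving in worst-case size is therefore possible if and only if a polynomial loss in accuracy is accepted.**

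## I. Introduction

With network coding, a set of link rates supports a multicast session exactly when it supports a separate flow to each receiver [1]. Minimum-cost multicast thus becomes a convex program [2], whose constraints are those of the flow relaxation of the directed Steiner tree problem [3]. With $k$ receivers and $E$ links, this program has size of order $kE$.

Xi and Yeh [4] solve the program jointly with power control in wireless networks. Two features of their formulation motivate this work. First, link costs change with the transmission powers, so one description of the feasible link rates must serve for many costs. Second, the maximum of the receivers' flows on a link is replaced by their $L^n$-norm. This introduces nonlinearity and gives up a factor of as much as $k^{1/n}$ in the link rates. Their power control algorithm condenses all interference into one message per node, but their coding algorithm keeps a variable for every link and every receiver. It is natural to ask whether some other convex approximation, of similar accuracy, can condense the receivers as well.

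This is a question about extended formulations [5], in their approximate [6] and conic [7], [8] versions. The closest result is the recent bound of $\Omega(m^3/\log^7m)$ inequalities for the spanning tree polytope on $m$ nodes [9]. It implies that the flow formulation has nearly optimal size among *exact linear* programs for broadcast in a complete network. The work in [10] gives nearly tight bounds for exact linear formulations of certain low-dimensional polytopes. Lower bounds for approximate formulations of directed Steiner trees appear in [11]. There the benchmark is the best tree, whereas the coded optimum has an exact formulation of polynomial size. Finally, [12] and [13] show, under the strong exponential time hypothesis, that computing exact maximum flows to $k$ receivers takes time nearly $kE$.

In this work, we prove an unconditional bound of nearly $kE$ that survives both nonlinear constraints and large approximation factors. Suppose that $E\ge k$ is polynomial in $k$, that the feasible set is independent of the costs, and that each convex constraint involves a bounded number of affine expressions. Then some directed networks require $k^{1-o(1)}E$ constraints for every accuracy $k^{o(1)}$. Matching the accuracy $k^{1/n}$ of the $L^n$-norm, for fixed $n$, requires $k^{1-O(n^{-1/3})}E$ constraints. The size exponent of the formulation in [4] is thus optimal in the limit of large $n$. We know of no earlier bound of nearly $kE$ for this problem, even for linear programs of accuracy 2.

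As in [5], we form a signed combination of valid solutions that satisfies a given small program but violates a cut. The passage from locally nonnegative weights to general programs follows [14], [15], and uses the partition technique of [16], [17]. The layout of our networks resembles those in [12], [13]. Our weights are a finite-field analogue of the pseudo-distributions for parity in [18], and related weights on matrix ranks are used in [19]. The main new ingredients are a family of networks built from alternating matrices, for which the negative weights have very small total mass, and a step that compensates for these weights on only a few links out of the source.

## II. Problem Formulation

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a directed graph with a source $s$ and a set $\mathcal W$ of receivers reachable from $s$. We consider one session of unit rate. Its *multicast region* is

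$$\mathcal P=\{F\in\mathbb R^{\mathcal E}:\ \text{for each }w\in\mathcal W\text{ there is a unit }s\text{–}w\text{ flow }f(w)\text{ with }0\le f(w)\le F\}.$$

If a set of links $\mathcal C$ meets every path from $s$ to some receiver, then

$$\sum_{e\in\mathcal C}F_e\ge1\qquad\text{for all }F\in\mathcal P.\tag{1}$$

A *formulation* of *arity* $d\ge1$ and *size* $R$ is a description of a set in the form

$$\mathcal Q=\{F:\ \exists y\text{ with }(F,y)\in\mathcal H\text{ and }a_j(F,y)\in\mathcal K_j,\ j=1,\dots,R\}.\tag{2}$$

Here, $y$ has any finite dimension, $\mathcal H$ is an affine subspace, $a_j$ is an affine map into $\mathbb R^d$, and $\mathcal K_j\subseteq\mathbb R^d$ is any convex set. These may depend on the network arbitrarily and need not be computable.

Linear programs have arity 1. A bound on an $L^n$-norm or on a sum of exponentials with $m$ terms splits into $O(m)$ constraints of arity 3. An upper bound on a convex link cost $D_{ij}(C_{ij},F_{ij})$ also has arity 3. Some limit on arity is needed, since $\mathcal P$ is itself convex.

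The formulation has *accuracy* $\alpha$ if

$$\mathcal P\subseteq\mathcal Q\quad\text{and}\quad\alpha\mathcal Q\subseteq\mathcal P.\tag{3}$$

Minimizing over $\mathcal Q$ then gives the minimum cost to within a factor $\alpha$ for all nonnegative link prices. Approximations from inside $\mathcal P$ take the form (3) after scaling. For example, the $L^n$-norm approximation in [4] scales to

$$\Big(\frac1k\sum_{w\in\mathcal W}f_e(w)^n\Big)^{1/n}\le F_e,\qquad e\in\mathcal E,$$

where the $f(w)\ge0$ are unit flows and $k=|\mathcal W|$. This formulation has arity 3, size at most $2k|\mathcal E|$, and accuracy $k^{1/n}$.

Let $R_d(k,E,\alpha)$ be the least $R$ such that every network with at most $k$ receivers and at most $E$ links has a formulation of arity $d$, accuracy $\alpha$, and size at most $R$.

Grouping the receivers gives a simple upper bound. For $1\le\alpha\le k$, form at most $\lceil k/\lfloor\alpha\rfloor\rceil$ groups of size at most $\alpha$. For a group of size $g$, require a single flow $0\le f\le F$ that delivers $1/g$ to each member. Averaging the members' flows gives the first inclusion in (3), and path decomposition gives the second. Hence

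$$R_d(k,E,\alpha)\le 2E\lceil k/\lfloor\alpha\rfloor\rceil\le 6kE/\alpha.\tag{4}$$

## III. Hard Networks and Signed Weights

Fix an odd prime $p$ and an integer $t\ge1$, and put

$$c=2t+1,\quad N=64c^2,\quad\Delta=\frac{tN}{16}=4tc^2,\quad\Lambda=p^{c^2},\quad\eta=p^{-2}.$$

All constants in $O(\cdot)$ are absolute in this section and the next.

Let $\mathcal A$ be the space of alternating $c\times c$ matrices over $\mathbb F_p$, that is, those with $Y^T=-Y$. Write $\operatorname{nul}Y=\dim\ker Y$, and let $q(Y)$ be the number of one-dimensional subspaces of $\ker Y$. An alternating matrix has even rank and $c$ is odd, so $q(Y)\ge1$ for every $Y\in\mathcal A$. Also $q\le p^c$, and for uniform $Y$,

$$\mathbb E\,q(Y)=\frac{p^c-1}{p-1}\,p^{1-c}\le2.\tag{5}$$

For $A,W\in\mathcal X=\mathbb F_p^{c\times N}$, define

$$Y(A,W)=AW^T-WA^T\in\mathcal A.$$

If $W$ has rank $c$ and $A$ is uniform, then $AW^T$ is uniform, and so $Y(A,W)$ is uniform on $\mathcal A$.

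Our network has $k'$ receivers, each labelled by a matrix $W_w\in\mathcal X$ of rank $c$. The labels are chosen in Section IV-B. There are two intermediate layers.

- The source has a link to each of $T$ *branch nodes* $\beta=1,\dots,T$.
- Every branch node has a link to every *relay*. There is one relay for each tuple $(x,a,a',g)$, where $x$ ranges over fixed generators of the one-dimensional subspaces of $\mathbb F_p^c$, $a,a'\in\mathbb F_p^N$, and $g\in\mathbb F_p^c$.
- Relay $(x,a,a',g)$ has a link to receiver $w$ if $W_w^Tx=a'$ and $W_wa=g$.

The number of relays is at most $p^{2c+2N}\le\Lambda^{129}$.

Say that $A\in\mathcal X$ *activates* relay $(x,a,a',g)$ if $A^Tx=a$ and $Aa'=g$. For a given $x$, some relay is both activated by $A$ and linked to $w$ exactly when $AW_w^Tx=W_wA^Tx$, and that relay is then unique. Therefore

$$\#\{\text{relays activated by }A\text{ and linked to }w\}=q(Y(A,W_w)).\tag{6}$$

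Let $\Omega=\{1,\dots,T\}\times\mathcal X$. For $\omega=(\beta,A)$, let $F^\omega$ equal 1 on the link $(s,\beta)$, on the links from $\beta$ to the relays activated by $A$, and on all links into receivers. Let it equal 0 elsewhere. By (6), this subgraph reaches every receiver, so $F^\omega\in\mathcal P$.

We now give signed weights under which the count in (6) has mean zero, although it is always at least 1. For a subspace $U$, write $Y|_U$ for the map $u\mapsto Yu$ on $U$.

**Lemma 1:** There is a function $\ell:\mathcal A\to[-\Lambda,\Lambda]$ such that, for uniform $Y$,

(a) $\mathbb E\,\ell(Y)=1$ and $\mathbb E[\ell(Y)q(Y)]=0$;

(b) $\mathbb E\max\{-\ell(Y),0\}\le2\eta$;

(c) $\mathbb E[\ell(Y)\mid Y|_U]\ge0$ whenever $\dim U\le t$.

*Proof:* For $0\le i\le t$, let $\theta_i=p^{2i+1}$ and

$$\gamma_i=\prod_{0\le l\le t,\ l\ne i}\frac{1-\theta_l}{\theta_i-\theta_l}.$$

By Lagrange interpolation, $\sum_i\gamma_iP(\theta_i)=P(1)$ for every polynomial $P$ of degree at most $t$. On matrices of nullity $2i+1$, let $\ell$ equal $\gamma_i/\Pr(\operatorname{nul}Y=2i+1)$.

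We have $\gamma_0>0$ and

$$|\gamma_i|\le p^{-i(i+1)}\prod_{j\ge1}(1-p^{-2j})^{-2}\le\tfrac43\,p^{-i(i+1)}.$$

This gives $|\ell|\le\frac43|\mathcal A|\le\Lambda$. It also gives $\sum_{i\ge1}|\gamma_i|\le2\eta$, which proves (b).

Given its dimension $2i+1$, the kernel of $Y$ is a uniform subspace. It contains a fixed subspace $Z$ of dimension $z$ with probability $\prod_{l=0}^{z-1}(\theta_i-p^l)/(p^c-p^l)$. This is a polynomial of degree $z$ in $\theta_i$, and it vanishes at 1 when $z\ge1$. Hence

$$\mathbb E\big[\ell(Y)\mathbf 1\{Z\subseteq\ker Y\}\big]=\begin{cases}1,&z=0,\\0,&1\le z\le t.\end{cases}\tag{7}$$

The case $z=0$, and the sum over all $Z$ with $z=1$, give (a).

For (c), let $Y_m$ denote a uniform alternating form in dimension $m$. We first find the law of its nullity given $Y_m|_U$. The restriction determines the orthogonal space $U^\perp$, the space $U_0=U\cap U^\perp$, and the number $z=\dim(U\cap\ker Y_m)$. Put

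$$e=\tfrac12(\dim U+\dim U_0)-z.$$

Since $\dim U-\dim U_0$ is the rank of an alternating form, $e$ is an integer. Moreover, $e\ge0$ and $z+e\le\dim U$.

The space $U^\perp$ has dimension $m-\dim U+z$, so $U^\perp/U_0$ has dimension $m-z-2e$. The form induced on this quotient is conditionally uniform. Indeed, given $Y_m|_U$, the form $Y_m$ is a fixed form plus a uniform form on $\mathbb F_p^m/U$, and $U^\perp/U_0$ embeds in $\mathbb F_p^m/U$. Since $U^{\perp\perp}=U+\ker Y_m$, the induced form has kernel $(U_0+\ker Y_m)/U_0$, of dimension $\operatorname{nul}Y_m-z$. Thus

$$\text{given }Y_m|_U,\quad\operatorname{nul}Y_m\text{ has the law of }z+\operatorname{nul}Y_{m-z-2e}.\tag{8}$$

Regard $\ell$ as a function of the nullity. For $z,e\ge0$ with $z+e\le t$, define

$$G(z,e)=\mathbb E\,\ell(z+\operatorname{nul}Y_{c-z-2e}).$$

By (8), it suffices to show $G\ge0$. The number $G(z,0)$ is the mean of $\ell(Y)$ given $Z\subseteq\ker Y$, where $\dim Z=z$. By (7), $G(0,0)=1$ and $G(z,0)=0$ for $1\le z\le t$.

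For $z+e<t$, apply (8) in dimension $m=c-z-2e\ge3$ with a one-dimensional $U$. The restriction is zero with probability $p^{1-m}$, so

$$G(z,e)=p^{1-m}G(z+1,e)+(1-p^{1-m})\,G(z,e+1).$$

Induction on $e$ now gives $G(z,e)=0$ for $z\ge1$, and $G(0,e)>0$. ∎

## IV. Lower Bound on the Size of Formulations

Write $\Phi(A,W)=\ell(Y(A,W))$. For a receiver $w$, weighting the subgraphs $F^{(\beta,A)}$ by $\Phi(A,W_w)$ leaves zero total rate into the relays linked to $w$. We show that any one constraint can rule out this combination for only a few receivers. We then show that, for each receiver, many constraints must do so.

### A. Averages over Large Sets

Densities below are taken relative to the uniform distribution.

**Lemma 2:** If $A,W\in\mathcal X$ are independent and each has density at most $p^\Delta$, then $\mathbb E\,\Phi(A,W)>-\eta/2$.

*Proof:* We partition the range of $A$ into cells, following [16], [17]. While the unassigned part has probability greater than $p^{-\Delta}$, condition on that part. The conditional density is at most $p^{2\Delta}$. Choose a subspace $U_1\subseteq\mathbb F_p^c$ of largest dimension such that the restriction of $u\mapsto A^Tu$ to $U_1$ takes some value with conditional probability at least $p^{-3N\dim U_1/4}$. The zero subspace qualifies, so $U_1$ exists. The unassigned matrices with this value form a new cell.

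The density bound gives $p^{-3N\dim U_1/4}\le p^{2\Delta-N\dim U_1}$, so $\dim U_1\le8\Delta/N=t/2$. On the cell, $A^Tu$ is constant for each $u\in U_1$. By maximality, if $x_1,\dots,x_\rho$ are linearly independent modulo $U_1$, then

$$\text{each value of }(A^Tx_1,\dots,A^Tx_\rho)\text{ has probability at most }p^{-3\rho N/4}\text{ given the cell.}\tag{9}$$

The part left at the end has probability at most $p^{-\Delta}$. Partition the range of $W$ in the same way.

Condition on a pair of cells, with subspaces $U_1$ and $U_2$. Put $U=U_1+U_2$, so that $\dim U\le t$. With $\zeta=e^{2\pi\mathrm i/p}$, the characters of $\mathcal A$ are

$$\chi_M(Y)=\zeta^{\frac12\sum_{i,j}M_{ij}Y_{ij}},\qquad M\in\mathcal A,$$

where the exponent is computed in $\mathbb F_p$. In terms of the rows $A_i$ and $W_j$,

$$\chi_M(Y(A,W))=\zeta^{\sum_{i,j}M_{ij}\langle A_i,W_j\rangle}.\tag{10}$$

View $M$ as a tensor, and let $\rho$ be the rank of its image in $(\mathbb F_p^c/U_1)\otimes(\mathbb F_p^c/U_2)$. Then

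$$M=\sum_{i=1}^\rho x_i\otimes x_i'+M',\qquad M'\in U_1\otimes\mathbb F_p^c+\mathbb F_p^c\otimes U_2,$$

with the $x_i$ independent modulo $U_1$ and the $x_i'$ independent modulo $U_2$. If $\rho=0$, then $\chi_M$ is a function of $Y|_U$.

Suppose $\rho\ge1$. On the two cells, $M'$ contributes to the exponent in (10) a function of $A$ plus a function of $W$. The rest of the exponent is the inner product of $(A^Tx_i)_i$ and $(W^Tx_i')_i$ in $\mathbb F_p^{\rho N}$. The mean of (10) therefore has the form $\sum_{u,u'}\varphi(u)\varphi'(u')\zeta^{\langle u,u'\rangle}$, where $|\varphi|$ and $|\varphi'|$ are bounded by the probability mass functions of these two vectors. By (9), $\|\varphi\|_2^2$ and $\|\varphi'\|_2^2$ are at most $p^{-3\rho N/4}$. The matrix $(\zeta^{\langle u,u'\rangle})$ has operator norm $p^{\rho N/2}$. Hence

$$|\mathbb E\,\chi_M(Y(A,W))|\le p^{-\rho N/4}\le p^{-N/4}.$$

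Let $g$ be the density of $Y(A,W)$ given the two cells. Let $g_U\ge0$ be the conditional expectation of $g$ given $Y|_U$, under the uniform law on $\mathcal A$. Passing from $g$ to $g_U$ deletes exactly those Fourier terms that are not functions of $Y|_U$. Each of them has $\rho\ge1$, so

$$\|g-g_U\|_\infty\le|\mathcal A|\,p^{-N/4}\le\Lambda^{-15}.$$

Lemma 1(c) gives $\mathbb E[g_U\ell]\ge0$. Thus the mean of $\Phi$ on the pair of cells, which is $\mathbb E[g\ell]$, is at least $-\Lambda^{-14}$. Adding the contribution of the unassigned parts, we obtain

$$\mathbb E\,\Phi\ge-\Lambda^{-14}-2\Lambda p^{-\Delta}\ge-3\Lambda^{-3}>-\eta/2.\qquad∎$$

### B. Choice of the Receivers

The network must be fixed before the formulation. We therefore need receiver labels that work for all bounded nonnegative functions at once. Put $B=\eta p^\Delta/\Lambda$.

**Lemma 3:** There is a number $b=\Lambda^{O(1)}$ with the following property. If $1\le k'\le p^\Delta/4$, there are matrices $W_1,\dots,W_{k'}$ of rank $c$ such that, for every $v:\mathcal X\to[0,B]$ with $\mathbb E\,v(A)\le1$, at most $b$ indices $w$ satisfy

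$$\mathbb E[v(A)\Phi(A,W_w)]<-\eta.\tag{11}$$

Here $A$ is uniform on $\mathcal X$.

*Proof:* Let $J=\lceil32\Lambda^2\eta^{-2}\ln(4|\mathcal X|)\rceil$. Each tuple $(A^1,\dots,A^J)\in\mathcal X^J$ defines a set

$$\Big\{W\in\mathcal X:\ \frac1J\sum_{i=1}^J\Phi(A^i,W)<-\frac{3\eta}4\Big\}.\tag{12}$$

Let $\mathfrak B$ consist of those sets (12) that contain at most a fraction $p^{-\Delta}$ of $\mathcal X$. Then $|\mathfrak B|\le|\mathcal X|^J$.

Fix $v$. If $\mathbb Ev\le\eta/\Lambda$, no matrix satisfies (11). Otherwise, $v/\mathbb Ev$ is a density bounded by $p^\Delta$. Let $\psi(W)$ be the mean of $\Phi(\cdot,W)$ under this density. Every matrix satisfying (11) has $\psi<-\eta$. The set $\{\psi<-\eta/2\}$ contains less than a fraction $p^{-\Delta}$ of $\mathcal X$, since otherwise its uniform distribution would contradict Lemma 2.

Draw $A^1,\dots,A^J$ independently from the density $v/\mathbb Ev$. By Hoeffding's inequality, the probability that the average in (12) differs from $\psi(W)$ by more than $\eta/4$ for some $W$ is at most

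$$2|\mathcal X|\exp\big(-J\eta^2/(32\Lambda^2)\big)\le\tfrac12.$$

So some set (12) contains $\{\psi<-\eta\}$ and lies in $\{\psi<-\eta/2\}$. This set belongs to $\mathfrak B$ and contains every matrix satisfying (11).

Now draw the $W_w$ independently and uniformly from the matrices of rank $c$. These make up at least half of $\mathcal X$. Each $W_w$ therefore falls in a given member of $\mathfrak B$ with probability at most $2p^{-\Delta}\le1/(2k')$. The probability that at least $b$ of them do is at most $\binom{k'}b(2k')^{-b}\le2^{-b}$. Take $b=\lfloor J\log_2|\mathcal X|\rfloor+1=\Lambda^{O(1)}$ and apply the union bound over $\mathfrak B$. ∎

### C. Constraints That Detect a Receiver

Label the receivers as in Lemma 3. Consider a formulation (2) that contains every $F^\omega$ and whose size satisfies

$$(d+1)Rp^c\le B.\tag{13}$$

For each $\omega\in\Omega$, fix a point $\xi^\omega=(F^\omega,y^\omega)$ satisfying its constraints. Let $V_j$ be the space of functions on $\Omega$ spanned by the constant 1 and the coordinates of $\omega\mapsto a_j(\xi^\omega)$. Then $\dim V_j\le d+1$. Let $V_j^+$ be the set of nonnegative functions in $V_j$.

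For a signed measure $\lambda$ on $\Omega$, write $\lambda[h]=\sum_\omega\lambda(\omega)h(\omega)$. We use the following test for membership in $\mathcal Q$:

$$\text{if }\lambda[1]>0\text{ and }\lambda[h]\ge0\text{ for all }h\in\bigcup_jV_j^+,\quad\text{then }\ \frac1{\lambda[1]}\sum_\omega\lambda(\omega)F^\omega\in\mathcal Q.\tag{14}$$

To see this, let $\xi$ be the same affine combination of the $\xi^\omega$. It lies in $\mathcal H$. If $a_j(\xi)$ were outside the polytope $\operatorname{conv}\{a_j(\xi^\omega):\omega\in\Omega\}\subseteq\mathcal K_j$, a separating affine function would give $h\in V_j^+$ with $\lambda[h]<0$.

For each $j$, fix a basis of $V_j$ and choose $\dim V_j$ points of $\Omega$ that maximize the absolute determinant of the matrix of basis values. By Cramer's rule, evaluation at any point of $\Omega$ is a combination of evaluations at the chosen points, with coefficients in $[-1,1]$. Let $\kappa$ be the sum, over all $j$, of unit masses at the chosen points. Then

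$$\kappa[1]\le(d+1)R,\qquad\max h\le\kappa[h]\quad\text{for }h\in V_j^+.\tag{15}$$

Let $\pi$ be the uniform distribution on $\Omega$, and define

$$\mu=\pi+\kappa/B,\qquad L_w(\beta,A)=\pi(\beta,A)\,\Phi(A,W_w).$$

Say that constraint $j$ *detects* receiver $w$ if $L_w[h]<-2\eta\,\mu[h]$ for some $h\in V_j^+$.

**Lemma 4:** Each constraint detects at most $b'=b\,(3\Lambda/\eta)^{d+1}$ receivers.

*Proof:* Give $V_j$ the norm $\|h\|=\mu[\,|h|\,]$, and let $S=\{h\in V_j^+:\|h\|=1\}$. Take a maximal subset $S_0\subseteq S$ whose elements are at pairwise distance greater than $\eta/\Lambda$. Comparing volumes of balls gives $|S_0|\le(3\Lambda/\eta)^{d+1}$. Since $|L_w[h-h']|\le\Lambda\|h-h'\|$, every detected receiver has $L_w[h]<-\eta$ for some $h\in S_0$.

For $h\in S_0$, put $v(A)=T^{-1}\sum_\beta h(\beta,A)$. Then $\mathbb Ev=\pi[h]\le1$, and (15) gives $0\le v\le\kappa[h]\le B$. Also $L_w[h]=\mathbb E[v(A)\Phi(A,W_w)]$. By Lemma 3, this is below $-\eta$ for at most $b$ receivers. ∎

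### D. A Feasible Point with a Small Cut

**Lemma 5:** For the formulation of Section IV-C, there are a point $F\in\mathcal Q$, a receiver $w$, and a set of links $\mathcal C$ meeting every $s$–$w$ path, such that

$$\sum_{e\in\mathcal C}F_e\le\frac{1+dRb'/k'}{T}+8\eta.$$

*Proof:* By Lemma 4, some receiver $w$ is detected by at most $Rb'/k'$ constraints. Let $V$ be the span of the constant 1 and the spaces $V_j$ of these constraints. Then $\dim V\le1+dRb'/k'$.

Split $L_w=L_w^+-L_w^-$ into its positive and negative parts. Since $W_w$ has rank $c$, Lemma 1 gives $L_w[1]=1$ and $L_w^-[1]\le2\eta$. As a linear functional on $V$, the measure $L_w^-$ lies in the cone generated by point evaluations. By Carathéodory's theorem for cones, there is a measure $\nu\ge0$, supported on at most $\dim V$ points, with

$$\nu[h]=L_w^-[h]\qquad\text{for all }h\in V.$$

In particular, $\nu[1]\le2\eta$. Put

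$$\lambda=L_w+\nu+2\eta\mu.$$

Let $h\in V_j^+$. If $j$ does not detect $w$, then $(L_w+2\eta\mu)[h]\ge0$. If $j$ detects $w$, then $(L_w+\nu)[h]=L_w^+[h]\ge0$. In both cases $\lambda[h]\ge0$. Since $\lambda[1]\ge1$, the test (14) yields a point $F\in\mathcal Q$.

Let $I$ be the set of branch nodes that occur in the support of $\nu$, so $|I|\le\dim V$. Let $\mathcal C$ consist of the links $(s,\beta)$ with $\beta\in I$, together with the links from each $\beta\notin I$ to the relays linked to $w$. Every $s$–$w$ path meets $\mathcal C$. By (6),

$$\phi(\beta,A):=\sum_{e\in\mathcal C}F_e^{(\beta,A)}=\begin{cases}1,&\beta\in I,\\q(Y(A,W_w)),&\beta\notin I.\end{cases}$$

Lemma 1(a) gives $L_w[\phi]=|I|/T$. The choice of $I$ gives $\nu[\phi]=\nu[1]\le2\eta$. Finally, (5), (13) and (15) give $\mu[\phi]\le2+1$. Hence

$$\sum_{e\in\mathcal C}F_e=\frac{\lambda[\phi]}{\lambda[1]}\le\frac{|I|}T+8\eta.\qquad∎$$

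### E. Size versus Accuracy

It remains to choose the parameters.

**Theorem 1:** There is an absolute constant $C_0$ such that, for all integers $d\ge1$, $k$, $E$ and real $\alpha$ with $2\le\alpha\le k\le E$,

$$kE\,\exp\!\big(-C_0\,d\,(\ln\alpha)^{1/3}(\ln E)^{2/3}\big)\ \le\ R_d(k,E,\alpha)\ \le\ \frac{6kE}\alpha.$$

The lower bound holds on an acyclic network in which every path has at most three hops.

*Proof:* The upper bound is (4). For the lower bound, use Bertrand's postulate to choose a prime $p$ with $10\alpha<p^2\le40\alpha$. It is odd. Let $t=\lceil(\log_pE)^{1/3}\rceil$. Since $\ln p=\Theta(\ln\alpha)$ and $\alpha\le E$,

$$\ln\Lambda=c^2\ln p=O\big((\ln\alpha)^{1/3}(\ln E)^{2/3}\big).$$

It therefore suffices to prove a lower bound of $kE/\Lambda^{O(d)}$.

Put $T=\lfloor E/(2\Lambda^{130})\rfloor$. If $T<p^2$, then $kE\le E^2=\Lambda^{O(1)}$, and a lower bound of 1 is enough. A single link provides it, because no affine subspace of $\mathbb R$ lies between $[1,\infty)$ and $[1/\alpha,\infty)$.

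Assume $T\ge p^2$, and let $k'=\min\{k,T\}$. Then

$$T\ge\frac E{4\Lambda^{130}},\qquad k'\ge\frac k{4\Lambda^{130}}.\tag{16}$$

The network of Section III has at most $T+(T+k')\Lambda^{129}\le E$ links. Since $\Delta\ge tc^2+3c^2\ge4t^3+3c^2$, we have $p^\Delta\ge E^4\Lambda^3$. Thus Lemma 3 applies, and $B\ge E^4p^c$.

Take a formulation of this network with arity $d$, accuracy $\alpha$, and size $R$. If $(d+1)R>E^2$, then $R>kE/(d+1)$ and we are done. Otherwise (13) holds. By (1), (3) and Lemma 5,

$$10\eta<\frac1\alpha\le\frac{1+dRb'/k'}T+8\eta.$$

Since $1/T\le\eta$, this gives $R>\eta Tk'/(db')$. The result follows from (16) and $b'=\Lambda^{O(d)}$. ∎

**Corollary 1:** Fix $d\ge1$ and $a\ge1$, and let $2\le\alpha\le k\le E\le k^a$.

(a) As $k\to\infty$, $R_d(k,E,\alpha)=k^{1-o(1)}E$ if and only if $\alpha=k^{o(1)}$.

(b) At the accuracy of the $L^n$-norm, where $1\le n\le\log_2k$,

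$$k^{\,1-C_0da^{2/3}n^{-1/3}}E\ \le\ R_d(k,E,k^{1/n})\ \le\ 6k^{\,1-1/n}E.$$

*Proof:* Substitute $\ln E\le a\ln k$ in Theorem 1. ∎

The proof requires $\mathcal Q$ to contain only the subgraphs $F^\omega$, each of which contains a multicast tree. The lower bound therefore persists if the first inclusion in (3) is demanded only for link rates achievable without coding.

Large node degrees are also inessential. Replace each node of degree $m$ by a directed path on $m$ nodes, attaching one original link to each, with the incoming links first. The source is the first node of its path and each receiver is the last node of its path. The new network has degree at most 3 and at most $3E$ links. Fixing the rates of the added links at 1 turns any formulation for it into one for the original network, with the same size, arity, and accuracy.

## V. Conclusion

We have shown that the cost of keeping one flow per receiver is nearly unavoidable in general directed networks, among convex programs of bounded arity whose feasible set is independent of the link costs. When $E\ge k$ is polynomial in $k$, no approximation of accuracy $k^{o(1)}$ reduces the worst-case size below $k^{1-o(1)}E$. Every polynomial loss in accuracy, on the other hand, permits a polynomial saving.

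The bound concerns the size of programs, and does not by itself bound running time or message counts. For fixed $n$, we have not determined the exponent of the best saving at accuracy $k^{1/n}$, which lies between $1/n$ and $O(n^{-1/3})$. Semidefinite programs with large blocks are not covered.
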